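\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\mB}{\mathbb B}\newcommand{\II}{\mathbb I}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}\newcommand{\cN}{\mathcal N}
\newcommand{\SR}{\mathfrak R}\newcommand{\MM}{\mathfrak M}
\newcommand{\eps}{\varepsilon}\newcommand{\vt}{\vartheta}
\newcommand{\Alg}{\textnormal{\textsc{AuditLog}}\xspace}

\title{Finding Is No Harder Than Verifying:\\
Simple Regret on Every Action Set in Logistic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

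\begin{document}
\maketitle

\begin{abstract}
We characterize the simple regret of logistic bandits, normalized by the reward variance of the optimal action, on every finite action set. The governing quantity is the accuracy that could be \emph{verified} by someone who had guessed the parameter correctly. It accounts for all informative low-reward actions. At a single instance it can be unattainable for exponentially long, because those actions must first be found. We prove that this obstruction disappears in the worst case over a convex parameter set. For $K$ actions, parameters in a ball of radius $S$ and failure probability $\delta\le(4K)^{-4}$, our upper and lower bounds match up to a factor $O(S^6\log^5T)$ in the budget $T$. This factor does not depend on the dimension, on $K$ or on $\delta$, and there is no burn-in depending on the inverse slope $\kappa\approx e^S$. The algorithm, \Alg, turns Bernoulli rewards into exact linear measurements of the logits and revises its guess of the parameter by a minimum-norm rule. Beyond a budget given by an optimal-design problem, it also matches the lower bound instance by instance.
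\end{abstract}

\section{Introduction}

This paper concerns pure exploration \citep{bubeck} in logistic bandits \citep{filippi}. A learner spends $T$ rounds pulling actions $a\in\cA\subset\RR^d$ and observing Bernoulli rewards with log-odds $a^\top\theta_*$. It then recommends one action, whose suboptimality is the simple regret.

\citet{liu} showed that the first-order minimax rate over all action sets is $d/\sqrt{\kappa_*T}$, where $1/\kappa_*$ is the reward variance of the optimal action. Their experiments show that a given action set can be much easier. It may contain \emph{probes}: poor actions whose rewards have high variance and therefore reveal more about $\theta_*$. They leave open the problem of finding a localized complexity that says when probes help.

The difficulty is that the identity of the probes depends on $\theta_*$. Finite-time analyses usually locate them by first estimating all logits, which costs a term proportional to the worst-case inverse slope $\kappa$. That term can be exponential in $\|\theta_*\|$ and can cancel the whole benefit of a probe, as \citet{jun} point out. It cannot simply be dropped, since probes can be hidden (Proposition~\ref{prop:hidden}). What, then, is the combined cost of finding and using the probes of a given action set?

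Our answer is that finding costs essentially nothing beyond verifying. Imagine a verifier who guesses a parameter $\vt$, names an action, and designs an experiment that would expose every parameter under which this action is bad. Let $\omega_N(\vt)$ be the best accuracy it can certify with budget $N$. We show that the minimax accuracy over a convex parameter set is $\sup_\vt\omega_N(\vt)$ with $N\approx T/\log(K/\delta)$, where $K=|\cA|$. The approximation hides only factors polynomial in $\log T$ and in the norm bound $S$. Thus, whenever hidden probes make a convex class hard, the class contains a parameter at which even verification is hard.

Our algorithm \Alg guesses a parameter, runs the verifier's experiment, and repeats. A volume argument would allow order $d$ wrong guesses. We remove the dimension by treating two kinds of error separately. An error that changes which actions are informative forces a long Euclidean step, and such steps are few. Between long steps, the problem behaves like a linear bandit with known noise levels, and the errors in all $K$ gaps contract together.

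The verification complexity itself is classical. It is the inverse function of the characteristic time that governs identification as $\delta\to0$ \citep{chernoff,garivier,degenne}; see \citet{rivera} for an asymptotic treatment of logistic bandits. Finite-time guarantees within logarithmic factors are known for linear bandits \citep{fiez}. The closest logistic result is RAGE-GLM \citep{jun}, whose sample complexity contains an additive term of order $\kappa d^2$. \citet{mason} refine the warm-up, and \citet{balagopalan} convert fixed-confidence guarantees into fixed-budget ones. Our $\sup_\vt\omega_N(\vt)$ is also a variant of the constrained decision-estimation coefficient of \citet{fgh}, whose upper and lower bounds are separated by an estimation cost of order $d$ in this model. For convex classes of models that cost becomes $\log K$ \citep{frss,chen}, but mixtures of logistic models are not logistic. The comparison between learning and certifying has a noiseless precedent in \citet{hegedus}.

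\textbf{The paper makes three contributions.}
\textbf{First,} we give matching finite-time bounds for every finite action set, with no loss in $d$ or $\kappa$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}, Corollary~\ref{cor:minimax}).
\textbf{Second,} we show that the complexity of the true instance is attained once the budget exceeds a locally optimal design value (Theorem~\ref{thm:instance}), and that some such condition is necessary.
\textbf{Third,} we recover the rate of \citet{liu}, and show that on their action set with probes it improves to $d/(\kappa_*\sqrt T)$ with no exponential burn-in.

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\mB_d(r)$ for the ball of radius $r$, $\|u\|_H=\sqrt{u^\top Hu}$, and $\|u\|_\cA=\max_{a\in\cA}|a^\top u|$. The sigmoid is $\mu(x)=1/(1+e^{-x})$, with derivative $\dot\mu$. The letter $C$ denotes universal constants, and $\tilde O$ hides polynomials in $S$ and $\log T$. The total variation distance and the Kullback--Leibler divergence from $\mathrm{Ber}(\mu(x))$ to $\mathrm{Ber}(\mu(x+u))$ are $\tau(x,u)=|\mu(x+u)-\mu(x)|$ and
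\begin{equation}\label{eq:psi}
\psi(x,u)=\int_0^u\big(\mu(x+v)-\mu(x)\big)\,dv=u^2\int_0^1(1-v)\,\dot\mu(x+vu)\,dv .
\end{equation}
The function $\psi(x,\cdot)$ is convex.

\subsection{Problem Setup}
We identify actions with their features. In round $t$ the learner chooses $A_t\in\cA$ and observes $X_t\sim\mathrm{Ber}(\mu(A_t^\top\theta_*))$.

\begin{assumption}
The set $\cA\subset\mB_d(1)$ has $K\ge2$ elements and spans $\RR^d$.
\end{assumption}
\begin{assumption}
The parameter $\theta_*$ lies in a known compact convex set $\Theta\subseteq\mB_d(S)$, where $S\ge1$.
\end{assumption}

An infinite action set can be replaced by a $1/(ST)$-net, for which $\log K=O(d\log(2ST))$. Let $a_*$ be an optimal action, $\kappa_*=1/\dot\mu(a_*^\top\theta_*)$ and $\kappa=\max_{a\in\cA,\theta\in\Theta}1/\dot\mu(a^\top\theta)$. The simple regret and the logit gap of an action $b$ are
\[
\SR(b)=\mu(a_*^\top\theta_*)-\mu(b^\top\theta_*),\qquad
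\Delta(b,\theta)=\max_{z\in\cA}(z-b)^\top\theta .
\]
By Lemma~\ref{lem:sigmoid}(a),
\begin{equation}\label{eq:convert}
1-e^{-\Delta(b,\theta_*)}\le\kappa_*\SR(b)\le e^{\Delta(b,\theta_*)}-1 .
\end{equation}
Hence a gap of at most $1$ is within a factor $2$ of the normalized simple regret $\kappa_*\SR$. We state our results for $\Delta$.

We let the learner report a bound $\hat\eps$ together with its recommendation $\hat a$. It is \emph{$\delta$-valid on $\Lambda\subseteq\RR^d$} if $\PP_\xi(\Delta(\hat a,\xi)>\hat\eps)\le\delta$ for all $\xi\in\Lambda$. The minimax accuracy $\MM_{T,\delta}(\Lambda)$ is the infimum of the constants $\eps$ for which some learner with $\hat\eps\equiv\eps$ is $\delta$-valid on $\Lambda$.

\subsection{Certificates}
An \emph{allocation} is a vector $n\in[0,\infty)^\cA$, and its \emph{mass} is $\sum_an_a$. Define
\[
D_n(\vt,\xi)=\sum_an_a\,\psi\big(a^\top\vt,\,a^\top(\xi-\vt)\big),\qquad
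H(n,\vt)=\sum_an_a\,\dot\mu(a^\top\vt)\,aa^\top .
\]

\begin{definition}
Let $\vt\in\Lambda$. An action $b$ and an allocation $n$ form an \emph{$\eps$-certificate at $\vt$ on $\Lambda$} if $\Delta(b,\xi)\le\eps$ for all $\xi\in\Lambda$ with $D_n(\vt,\xi)\le1$. The \emph{verifiable accuracy} is
\[
\omega_N(\vt;\Lambda)=\inf\{\eps:\text{there is an $\eps$-certificate at $\vt$ on $\Lambda$ of mass at most $N$}\}.
\]
\end{definition}

This quantity depends on the geometry alone and involves no adaptivity. For convex $\Lambda$ and fixed $(b,\eps)$, finding the allocation is a convex problem. We also use the value of the locally $G$-optimal design,
\[
W(\vt)=\min_{\lambda\text{ of mass }1}\ \max_{a\in\cA}\|a\|^2_{H(\lambda,\vt)^{-1}} .
\]
By the theorem of \citet{kw}, some $\lambda$ of mass one satisfies $a^\top(\sum_{a'}\lambda_{a'}a'a'^\top)^{-1}a\le d$ for all $a\in\cA$. Thus $W\le d\kappa$ on $\Theta$.

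\section{Main Results}
We begin with the lower bound. We then describe the algorithm, its minimax guarantee and its instance-wise guarantee. Write $\Theta^+=\Theta+\mB_d(1)$.

\subsection{Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(i)] Let $\delta\le(4K)^{-4}$ and $N'=160\,T/\log(1/\delta)$. If a learner is $\delta$-valid on a set $\Lambda$, then $\PP_\theta\big(\hat\eps\ge\omega_{N'}(\theta;\Lambda)\big)\ge1/2$ for every $\theta\in\Lambda$. In particular,
\[
\MM_{T,\delta}(\Lambda)\ge\sup_{\theta\in\Lambda}\omega_{N'}(\theta;\Lambda).
\]
\item[(ii)] For every $\delta\le1/8$, we have $\MM_{T,\delta}(\Theta^+)\ge\frac1{7S}\sup_{\theta\in\Theta}\omega_{32T}(\theta;\Theta^+)$.
\end{enumerate}
\end{theorem}

Part (i) is a finite-time counterpart of the bound of \citet{degenne} for problems with several correct answers. We condition on one likely recommendation and read off a certificate from the pulls made on that event. The proof is in Appendix~\ref{app:lower}.

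\subsection{Guessing and Auditing: The Algorithm \Alg}

The algorithm rests on an exact linearization. A \emph{race} on action $a$ pulls $a$ until both outcomes have appeared. Each pull advances an artificial clock by an independent $\mathrm{Exp}(1)$ time. If $R_0$ and $R_1$ are the clock times of the first $0$ and the first $1$, the race returns $Y=\log(R_0/R_1)$. This is a continuous-time form of inverse binomial sampling \citep{degroot}.

\begin{lemma}[Race]\label{lem:race}
The variable $Y$ has mean $a^\top\theta_*$ and variance $\pi^2/3$. The expected number of pulls is at most $1/\dot\mu(a^\top\theta_*)$.
\end{lemma}
\begin{proof}
Let $p=\mu(a^\top\theta_*)$. By Poisson thinning, $E_1=pR_1$ and $E_0=(1-p)R_0$ are independent $\mathrm{Exp}(1)$ variables. Then $Y=a^\top\theta_*+\log E_0-\log E_1$, and $\mathrm{Var}(\log E_i)=\pi^2/6$. The expected number of pulls is at most $1/p+1/(1-p)$.
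\end{proof}

A logistic bandit can therefore be used as a linear bandit whose measurements have unknown prices. A guess $\vt$ predicts these prices. An \emph{audit} either finds the predictions wrong or buys the measurements. Fix
\begin{equation}\label{eq:constants}
\eta=\frac1{1024\,S},\qquad s=64\eta=\frac1{16S},\qquad
N=\frac{T}{\mathfrak C\,S^6\log^5(2T)\,\log(K/\delta)},
\end{equation}
where $\mathfrak C$ is a sufficiently large universal constant and $\delta\in(0,1)$. We assume $N\ge1$ from now on.

Given $\vt\in\Theta$ and an allocation $n$, put $x_a=a^\top\vt$, $h_a=n_a\dot\mu(x_a)$ and $u_a=a^\top(\theta_*-\vt)$. The mispredicted actions and their total weight are
\[
F=\{a:|u_a|>1/8\},\qquad\Phi=\sum_{a\in F}n_a\,\tau(x_a,u_a).
\]
A \emph{test} is a vector $v=\sum_ah_ac_aa$ whose coefficients satisfy $|c_a|\le1$ and $\sum_ah_ac_a^2\le1$.

\begin{lemma}[Audit]\label{lem:audit}
There is a procedure that takes $\vt\in\Theta$, a nonzero allocation of mass at most $2N$ and at most $3K$ tests, makes at most $CS^2N\log^4(2T)\log(K/\delta)$ pulls, and returns a polyhedron $\cP$. With probability at least $1-\delta/T$, we have $\theta_*\in\cP$ and one of the following holds.
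\begin{itemize}
\item \emph{Rejection:} $\|\xi-\vt\|\ge1/64$ for all $\xi\in\cP$.
\item \emph{Confirmation:} $\Phi\le\eta$, and $|v^\top(\xi-\xi')|\le\eta$ for every supplied test $v$ and all $\xi,\xi'\in\cP$.
\end{itemize}
\end{lemma}

A confirmation does not mean that $\vt$ is close to $\theta_*$. The next lemma shows that it nevertheless suffices, if the tests are chosen from a certificate. Let $|\cdot|_\circ$ be either $\|\cdot\|$ or $\|\cdot\|_\cA$, and let $\Lambda=\Theta+\{u:|u|_\circ\le1\}$.

\begin{lemma}[Tests from a certificate]\label{lem:tests}
Let $(b,n)$ be an $\eps$-certificate at $\vt\in\Theta$ on $\Lambda$, with $\eps>0$ and $H(n,\vt)\succ0$. Put $\rho(z)=\eps+\Delta(z,\vt)$. For each $z\in\cA$ there are tests $v_z$ and $v_z'$, not depending on $\theta_*$, with the following properties.
\begin{enumerate}
\item[(a)] For all $u\in\RR^d$, $|(z-b)^\top u|\le\rho(z)\big(|v_z^\top u|+2|u|_\circ\big)$.
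\item[(b)] Suppose that $\Phi\le\eta$ and that some $\tilde\vt\in\Theta$ satisfies
\[
\|\tilde\vt-\vt\|\le\eta,\qquad|(z-b)^\top(\tilde\vt-\vt)|\le\tfrac s2\rho(z),\qquad|v_z'^\top(\theta_*-\tilde\vt)|\le\eta .
\]
Then $(z-b)^\top\theta_*\le2\eps$.
\end{enumerate}
\end{lemma}

If $H=H(n,\vt)$ satisfies $\max_a\|a\|_{H^{-1}}\le1$, then every action $z$ is itself a test, with coefficients $c_a=a^\top H^{-1}z$. Algorithm~\ref{alg} includes these tests when they are available. If $\cC_k$ becomes empty or the loop ends, it returns any action and $\hat\eps=\infty$. Its steps are convex problems, which we treat as solved exactly.

\begin{algorithm}[t]
\caption{\Alg}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $T$, $\delta$, $\Theta$, $S$, and the norm $|\cdot|_\circ$ that defines $\Lambda$
\STATE Let $\cC_0=\Theta$, let $\theta_1$ be its point of least Euclidean norm, and let $q=\lceil\log_2(16ST)\rceil$
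\FOR{$k:1\to q(\lfloor S^2/\eta^2\rfloor+1)$}
\STATE Set $\eps_k=\omega_N(\theta_k;\Lambda)+1/T$ and $\rho_k(z)=\eps_k+\Delta(z,\theta_k)$
\STATE Find an $\eps_k$-certificate $(b_k,n_k')$ at $\theta_k$ on $\Lambda$ of mass at most $N$
\STATE Set $n_k=n_k'+N\lambda_k$, where $\lambda_k$ attains $W(\theta_k)$
\STATE Form the tests of Lemma~\ref{lem:tests} for $(b_k,n_k)$; if $W(\theta_k)\le N$, add all actions as tests
\STATE Audit $(\theta_k,n_k)$ with these tests to obtain $\cP_k$
\STATE Set $\cC_k=\cC_{k-1}\cap\cP_k$ and let $\theta_{k+1}$ be its point of least Euclidean norm
\IF{$\|\theta_{k+1}-\theta_k\|\le\eta$ and $|(z-b_k)^\top(\theta_{k+1}-\theta_k)|\le\frac s2\rho_k(z)$ for all $z\in\cA$}
\STATE Return $\hat a=b_k$ and $\hat\eps=2\eps_k$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The minimum-norm rule keeps all guesses in the ball with diameter $[0,\theta_*]$. We write
\[
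\cN(\theta_*)=\{\vt\in\Theta:\|\vt-\theta_*/2\|\le\|\theta_*\|/2\}.
\]

\begin{theorem}[\Alg Simple Regret Bound]\label{thm:upper}
With either norm, \Alg makes at most $T$ pulls. With probability at least $1-\delta$,
\[
\Delta(\hat a,\theta_*)\le\hat\eps\le2\sup_{\vt\in\cN(\theta_*)}\omega_N(\vt;\Lambda)+\frac2T .
\]
\end{theorem}

Together with Theorem~\ref{thm:lower}, this gives the characterization.

\begin{corollary}[Minimax accuracy of every action set]\label{cor:minimax}
Let $\delta\le(4K)^{-4}$, so that $N'/N\le CS^6\log^5(2T)$. If $\Theta=\mB_d(S)$, then
\[
\sup_{\theta\in\Theta}\omega_{N'}(\theta;\Theta)\ \le\ \MM_{T,\delta}(\Theta)\ \le\ 4\sup_{\theta\in\Theta}\omega_{N/3}(\theta;\Theta)+\frac2T .
\]
For a general convex $\Theta$, with $\Omega_N=\sup_{\theta\in\Theta}\omega_N(\theta;\Theta^+)$,
\[
\MM_{T,\delta}(\Theta)\le2\,\Omega_N+\frac2T\qquad\text{and}\qquad\MM_{T,\delta}(\Theta^+)\ge\Omega_{N'} .
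\]
\end{corollary}

At constant $\delta$, Theorem~\ref{thm:lower}(ii) gives the latter comparison with a further factor $\log K$ in the budget and $7S$ in the accuracy. The dependence on $K$ in that regime is delicate already for linear bandits \citep{maiti}.

\subsection{Instance-wise Optimality and Hidden Probes}

For larger budgets, the supremum in Theorem~\ref{thm:upper} can be replaced by the value at $\theta_*$.

\begin{theorem}[Instance-wise bound]\label{thm:instance}
Run \Alg with $|\cdot|_\circ=\|\cdot\|_\cA$, and let $\Lambda'=\Theta+\{u:\|u\|_\cA\le2\}$. If $N\ge\sup_{\vt\in\cN(\theta_*)}W(\vt)$, then with probability at least $1-\delta$,
\[
\Delta(\hat a,\theta_*)\le\hat\eps\le3\,\omega_{N/2}(\theta_*;\Lambda')+\frac3T .
\]
\end{theorem}

For comparison, when $\delta\le(4K)^{-4}$, every learner that is $\delta$-valid on $\Lambda'$ reports at least $\omega_{N'}(\theta_*;\Lambda')$ half of the time. The threshold on $N$ is a design value that exploits probes, and it never exceeds $d\kappa$. The following variant of the constructions of \citet{dong} and \citet{jun} shows that a threshold is needed. It also shows that Corollary~\ref{cor:minimax} needs convexity.

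\begin{proposition}[Hidden probes]\label{prop:hidden}
For each $S\ge24$ there are an action set with $d\le4S$ and $\log K=O(S)$, and a finite set $\Theta_0\subset\mB_d(S)$, such that:
\begin{enumerate}
\item[(a)] $\omega_M(\theta;\RR^d)\le10\sqrt{S^3/M}$ for all $\theta\in\Theta_0$ and $M\ge24S^3$;
\item[(b)] if $T\le e^{S/8}/15$, every learner has $\PP_\theta(\Delta(\hat a,\theta)\ge1)\ge3/4$ for some $\theta\in\Theta_0$.
\end{enumerate}
\end{proposition}

\section{Examples}

\paragraph{The worst-case rate.}
For every action set, Lemma~\ref{lem:design} gives $\omega_M(\theta_*;\RR^d)\le16\sqrt{d\kappa_*/M}$ when $M\ge8d\kappa$. Theorem~\ref{thm:instance} and \eqref{eq:convert} then give, for $N\ge16d\kappa$,
\[
\SR(\hat a)=\tilde O\Big(\sqrt{d\log(K/\delta)/(\kappa_*T)}\Big).
\]
For $\log K=\tilde O(d)$ and fixed $\delta$, this is the rate of \citet{liu}.

\paragraph{The hypercube with probes.}
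The easy action set of \citet{liu} consists of the candidates $\frac1{\sqrt2}(1,\sigma/\sqrt{d-1})$, $\sigma\in\{\pm1\}^{d-1}$, and the probes $\pm e_2,\dots,\pm e_d$. Take
\[
\Theta=\{\theta\in\mB_d(S):\theta_1\ge\sqrt2\max_{i\ge2}|\theta_i|+3\},
\]
where subscripts denote coordinates. The optimal action is a candidate throughout $\Theta^+$.

At $\vt\in\Theta$, let $b$ be the candidate with the signs of $\vt$, and put mass $N/d$ on each of $e_2,\dots,e_d$. Suppose $\xi\in\Theta^+$ and $D_n(\vt,\xi)\le1$, and let $I=\{i\ge2:b_i\xi_i<0\}$. For $i\in I$,
\[
\psi(\vt_i,\xi_i-\vt_i)\ge\psi(0,\xi_i)\ge\min(\xi_i^2,1)/12 .
\]
If $N>12d$, this forces $\sum_{i\in I}\xi_i^2\le12d/N$. Hence
$\Delta(b,\xi)=\sqrt{2/(d-1)}\sum_{i\in I}|\xi_i|\le5\sqrt{d/N}$.
For fixed $\delta$, Theorem~\ref{thm:upper} now yields $\SR(\hat a)=\tilde O(d/(\kappa_*\sqrt T))$ after only $\tilde O(d^2)$ rounds. The probes gain a factor $\sqrt{\kappa_*}$, and the bound holds even for $T\ll\kappa_*$, when the optimal action would hardly ever be seen to fail.

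\section{Conclusions}
On any finite action set, probes improve the minimax normalized simple regret to the extent that they improve the worst-case verifiable accuracy. Finding them adds only polylogarithmic factors in $T$ and $e^S$. The factor $S^6$ is large and we do not claim that it is necessary. Our characterization concerns the logit gap, so it determines $\SR$ up to constants only when $\kappa_*\SR$ is small. Sharpening the dependence on $S$, treating the raw simple regret outside that range, and adding a constraint on cumulative regret remain open.

\appendix

\section{Analysis of the Audit (Lemma~\ref{lem:audit})}

Write $\tau_a=\tau(x_a,u_a)$, and let $\lambda$ be $n$ normalized to mass one. Note that $|u_a|\le2S$. Set
\begin{gather*}
L=2^{10}/\eta^2,\qquad\phi=\frac1{144L},\qquad f=\frac\phi{2N},\qquad J=\lceil\log_2(2/f)\rceil,\\
G=\lceil\log(5KT/\delta)\rceil,\qquad\ell=108+\lceil32\log(2T)\rceil .
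\end{gather*}

\paragraph{Step 1: The procedure.}
The first part screens for mispredicted actions at all scales, dividing its effort as in \citet{levin}. For each $j=1,\dots,J$ it runs $\lceil32GJ2^{-j}/f\rceil$ independent \emph{blocks}. A block draws $a\sim\lambda$, pulls it $m=6\ell2^j$ times and counts the number $B$ of ones. It raises the flag
\[
\sigma=+1\ \text{ if }B\ge m\mu(x_a+\tfrac1{16})+\ell,\qquad
\sigma=-1\ \text{ if }B\le m\mu(x_a-\tfrac1{16})-\ell .
\]
If there are $M\ge G$ flagged blocks $(a_i,\sigma_i)$ in total, the procedure returns
\[
\cP=\Big\{\xi:\sum_{i=1}^M\sigma_ia_i^\top(\xi-\vt)\ge M/64\Big\}.
\]
Since $\|a_i\|\le1$, this halfspace has the rejection property.

Otherwise it runs $6G$ independent \emph{groups}. A group draws independent counts $M_a\sim\mathrm{Poisson}(Lh_a)$ and runs $M_a$ races on each $a$, with results $Y_{a,i}$. For each test $v=\sum_ah_ac_aa$ it forms the estimate
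\begin{equation}\label{eq:est}
v^\top\vt+\frac1L\sum_a\sum_{i\le M_a}c_a(Y_{a,i}-x_a).
\end{equation}
A group that would need more than $64LN$ pulls is stopped, and its estimates are set to $0$. With $\hat v$ the median of the estimates for $v$, the procedure returns
\[
\cP=\{\xi:|v^\top\xi-\hat v|\le\eta/2\text{ for all supplied tests }v\}.
\]

The number of pulls is at most $C\ell J^2GLN$. Since $N\ge1$ and $S^2N\le T$, we have $J\le C\log(2T)$. This gives the claimed bound, which is at most $T$.

\paragraph{Step 2: A rejection retains $\theta_*$.}
Suppose $y=\frac1{16}-u_a>0$. For one pull $X$ of $a$,
\[
\log\EE e^{yX}=\int_0^y\mu(x_a+u_a+v)\,dv\le y\,\mu(x_a+\tfrac1{16}).
\]
So a block on $a$ raises $+1$ with probability at most $e^{-\ell y}$. By symmetry, it raises $\sigma$ with probability at most $e^{-\ell(1/16-\sigma u_a)}$ whenever $\sigma u_a<1/16$.

Let $Z=(\frac1{32}-\sigma u_a)_+$ for a flagged block and $Z=0$ otherwise. Since $\ell\ge64$, we get $\EE e^{64Z}\le1+2e^{-\ell/32}\le1+1/T$. There are at most $T$ blocks, so $\sum Z\le G/64$ with probability at least $1-e^{1-G}$. On this event, if $M\ge G$, then
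$\sum_i\sigma_iu_{a_i}\ge M/32-G/64\ge M/64$, that is, $\theta_*\in\cP$.

\paragraph{Step 3: If $\Phi>\phi$, the audit rejects.}
Every $t\in[0,1]$ satisfies $t\le2^{-J}+\sum_{j=1}^J2^{-j}\II\{t\ge2^{-j}\}$. We have $\sum_{a\in F}\lambda_a\tau_a\ge f$ and $2^{-J}\le f/2$. Hence, for some $j$,
\[
\lambda\{a\in F:\tau_a\ge2^{-j}\}\ge2^jf/(2J).
\]
Consider a block of level $j$ that draws such an action, say with $u_a>0$. Then $m\tau_a\ge6\ell$. By Lemma~\ref{lem:sigmoid}(c), $\EE B$ exceeds the flagging threshold by at least $m\tau_a/3-\ell\ge m\tau_a/6$, and $\mathrm{Var}(B)\le9m\tau_a$. By Chebyshev's inequality, the block stays unflagged with probability at most $324/(m\tau_a)\le1/2$. The expected number of flags is therefore at least $8G$. By the Chernoff bound, $M\ge G$ with probability at least $1-e^{-G}$.

\paragraph{Step 4: If $\Phi\le\phi$, the medians are accurate.}
Fix a test and a group. By Lemma~\ref{lem:sigmoid}(c), $\sum_{a\in F}h_a\le9\phi=1/(16L)$. Each of the following events has probability at most $1/16$.
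\begin{itemize}
\item Some $a\in F$ has $M_a\ge1$.
\item The races on actions outside $F$ need more than $64LN$ pulls. Their expected cost is at most $\sum_aLh_a\,e^{1/8}/\dot\mu(x_a)\le4LN$ by Lemma~\ref{lem:race}.
\item The contribution of the actions outside $F$ to \eqref{eq:est}, with their races run to completion, differs from its mean $\sum_{a\notin F}h_ac_au_a$ by more than $\eta/4$. Its variance is $L^{-1}\sum_{a\notin F}h_ac_a^2(u_a^2+\pi^2/3)\le4/L$.
\end{itemize}
Moreover, $v^\top\theta_*=v^\top\vt+\sum_ah_ac_au_a$ and $|\sum_{a\in F}h_ac_au_a|\le S/(8L)\le\eta/4$. So the group's estimate is within $\eta/2$ of $v^\top\theta_*$ with probability at least $13/16$. By Hoeffding's inequality, so is the median with probability at least $1-e^{-G}$. If this holds for all tests and the audit does not reject, then $\theta_*\in\cP$, and confirmation holds because $\phi\le\eta$.

The total failure probability is at most $(e+1+3K)e^{-G}\le\delta/T$. \qed

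\section{Construction of the Tests (Lemma~\ref{lem:tests})}

Write $H=H(n,\vt)$. Since $D_n(\vt,\vt)=0$, we have $\Delta(b,\vt)\le\eps$.

\paragraph{Step 1: Proof of (a).}
Suppose $\|u\|_H\le1$ and $|u|_\circ\le1$. Then $\vt\pm u\in\Lambda$, and $D_n(\vt,\vt\pm u)\le1$ by Lemma~\ref{lem:sigmoid}(b). The certificate gives $(z-b)^\top(\vt\pm u)\le\eps$, so $|(z-b)^\top u|\le\rho(z)$.

The polar of the intersection of two unit balls is the convex hull of their polars. We can therefore write
\[
(z-b)/\rho(z)=Hy+w,\qquad\|y\|_H\le1,\qquad|w^\top u|\le|u|_\circ\ \text{ for all }u .
\]
Now $Hy=\sum_ah_a(a^\top y)a$. Let $v_z$ be the part of this sum with $|a^\top y|\le1$, which is a test. The remaining terms satisfy $\sum h_a|a^\top y|\le\sum h_a(a^\top y)^2\le1$, so their inner product with $u$ is at most $\|u\|_\cA\le|u|_\circ$ in absolute value. This proves (a).

\paragraph{Step 2: Definition of $v_z'$.}
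We test against the closest bad parameter, as in \citet{gjn}. Let
\[
B_z=\{\xi\in\Lambda:(z-b)^\top\xi\ge2\eps\},
\]
a compact convex set. If it is empty, put $v_z'=0$. Otherwise let $\xi^z$ minimize $D_n(\vt,\cdot)$ over $B_z$, with value $D$. The certificate gives $D>1$. Put
\[
y_a=a^\top(\xi^z-\vt),\qquad r_a=\mu(x_a+y_a)-\mu(x_a),\qquad
v_z'=\frac1{4D}\sum_{a:|y_a|\le1}n_ar_aa .
\]
For $|y_a|\le1$, Lemma~\ref{lem:sigmoid}(a,b) gives $|r_a|\le2\dot\mu(x_a)|y_a|$ and $h_ay_a^2\le3n_a\psi(x_a,y_a)$. The coefficients of $v_z'$ thus satisfy $|c_a|\le1/2$ and $\sum_ah_ac_a^2\le12D/(16D^2)\le1$. So $v'_z$ is a test.

\paragraph{Step 3: A bad parameter built from $\theta_*$.}
Assume the hypotheses of (b), and suppose that $(z-b)^\top\theta_*>2\eps$. Define
\[
\xi=\vt+(1+s)(\theta_*-\tilde\vt)=(1+s)\theta_*-s\vt-(1+s)(\tilde\vt-\vt).
\]
Then $\|\xi-\theta_*\|\le\eta+2Ss\le1/4$, so $\xi\in\Lambda$. Also,
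\[
(z-b)^\top\xi\ge2(1+s)\eps+s\big(\Delta(z,\vt)-\Delta(b,\vt)\big)-s\rho(z)\ge2\eps .
\]
Thus $\xi\in B_z$. With $w_a=a^\top(\xi-\vt)$, first-order optimality of $\xi^z$ gives
\begin{equation}\label{eq:foc}
0\le\sum_an_ar_a(w_a-y_a).
\end{equation}

\paragraph{Step 4: Contradiction.}
We use $|w_a-u_a|\le1/4$ and $r_ay_a\ge\psi(x_a,y_a)$, and distinguish three cases.
\begin{itemize}
\item If $|y_a|\le1$, then $r_a(w_a-y_a)\le r_aw_a-\psi(x_a,y_a)$.
\item If $|y_a|>1$ and $a\notin F$, then $|w_a|\le1/2$, so $r_a(w_a-y_a)\le-\frac12\psi(x_a,y_a)$.
\item If $|y_a|>1$ and $a\in F$, convexity gives $r_a(w_a-y_a)\le\psi(x_a,w_a)-\psi(x_a,y_a)$.
\end{itemize}
In the last case, Lemma~\ref{lem:sigmoid}(a,c) gives
\[
\tau(x_a,w_a)\le\tau(x_a,u_a)+(e^{1/4}-1)\dot\mu(x_a+u_a)\le4\tau(x_a,u_a).
\]
As $|w_a|\le9S/4$, it follows that $\psi(x_a,w_a)\le|w_a|\,\tau(x_a,w_a)\le9S\,\tau(x_a,u_a)$. Substituting in \eqref{eq:foc},
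\[
0\le4D(1+s)\,v_z'^\top(\theta_*-\tilde\vt)+9S\Phi-\frac D2\le8D\eta+9S\eta-\frac D2<0 .
\]
This contradiction proves (b). \qed

\section{Regret Analysis of \Alg}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: Budget and good event.}
The loop has at most $CS^4\log(2T)$ epochs. By Lemma~\ref{lem:audit} and \eqref{eq:constants}, both the number of pulls and the number of epochs are at most $T$. Apply Lemma~\ref{lem:audit} conditionally on the past. With probability at least $1-\delta$, its conclusion holds in every epoch, and we work on this event.

Each $\theta_k$ is the projection of $0$ onto the convex set $\cC_{k-1}$, which contains $\theta_*$ and $\theta_{k+1}$. Therefore
\begin{equation}\label{eq:proj}
\theta_k^\top(\theta_*-\theta_k)\ge0,\qquad
\|\theta_{k+1}-\theta_k\|^2\le\|\theta_{k+1}\|^2-\|\theta_k\|^2 .
\end{equation}
The first inequality says that $\theta_k\in\cN(\theta_*)$. Call epoch $k$ \emph{quiet} if $\|\theta_{k+1}-\theta_k\|\le\eta$. Since $\theta_{k+1}\in\cP_k$ and $\eta<1/64$, confirmation holds in every quiet epoch.

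\paragraph{Step 2: The output is correct.}
Suppose the algorithm returns in epoch $k$. Then this epoch is quiet, and $\theta_*,\theta_{k+1}\in\cP_k$. The pair $(b_k,n_k)$ is an $\eps_k$-certificate because $n_k\ge n_k'$. Lemma~\ref{lem:tests}(b) applies with $\tilde\vt=\theta_{k+1}$ for every $z$, and gives $\Delta(b_k,\theta_*)\le2\eps_k$. It remains to show that the algorithm returns inside the loop.

\paragraph{Step 3: There is a long quiet stretch.}
Summing the second inequality of \eqref{eq:proj} shows that at most $S^2/\eta^2$ epochs are not quiet. This is a form of the perceptron mistake bound \citep{novikoff}. If the algorithm never returns, there are thus $q$ consecutive quiet epochs $k_0,\dots,k_0+q-1$.

\paragraph{Step 4: The gaps contract.}
Write $\Delta_k=\Delta(\cdot,\theta_k)$ and
\[
g_k=\max_{z\in\cA}\big(\rho_{k-1}(z)-2\Delta_k(z)\big).
\]
Taking $z$ optimal at $\theta_k$ shows $g_k\ge1/T$. All logits on $\Lambda$ lie in $[-S-1,S+1]$, so $\eps_{k-1}\le5S$ and $g_k\le7S$.

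Let epochs $k-1$ and $k$ be quiet. Both $\theta_k$ and $\theta_{k+1}$ lie in $\cP_{k-1}$, so Lemma~\ref{lem:tests}(a) gives $|(z-b_{k-1})^\top(\theta_{k+1}-\theta_k)|\le3\eta\rho_{k-1}(z)$ for all $z$. By the triangle inequality, for all $z,z'\in\cA$,
\begin{equation}\label{eq:pair}
|(z-z')^\top(\theta_{k+1}-\theta_k)|\le6\eta\big(\Delta_k(z)+\Delta_k(z')+g_k\big).
\end{equation}
If $g_k\le4\eps_k$, take $z'=b_k$. The right side is then at most $30\eta\rho_k(z)\le\frac s2\rho_k(z)$, so the algorithm would return. Hence $\eps_k<g_k/4$.

Now take $z'$ optimal at $\theta_k$ in \eqref{eq:pair}. This gives $\Delta_{k+1}(z)\ge\frac12\Delta_k(z)-6\eta g_k$, and so
\[
g_{k+1}\le\eps_k+12\eta g_k\le g_k/2 .
\]
Along the quiet stretch we obtain $g_{k_0+q}\le7S\cdot2^{-(q-1)}<1/T$, a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}
Use Theorem~\ref{thm:lower}(i), and Theorem~\ref{thm:upper} with the Euclidean norm. Only the upper bound for the ball needs a further argument. Let $\alpha=S/(S+1)\ge1/2$, so that $\alpha\Theta^+=\Theta$. Scaling by $\alpha$ moves each logit on $\Theta^+$ by at most $1$, so \eqref{eq:psi} and \eqref{eq:sc} give $D_n(\alpha\vt,\alpha\xi)\le3D_n(\vt,\xi)$. If $(b,n)$ is an $\eps$-certificate at $\alpha\vt$ on $\Theta$, then $(b,3n)$ is therefore a $2\eps$-certificate at $\vt$ on $\Theta^+$. Hence $\omega_N(\vt;\Theta^+)\le2\,\omega_{N/3}(\alpha\vt;\Theta)$. \qed

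\subsection{Proof of Theorem~\ref{thm:instance}}
Work on the good event above. Let $k$ be the last epoch, and write $\vt,b,\eps,\rho$ for $\theta_k,b_k,\eps_k,\rho_k$. Put $u=\theta_*-\vt$.

\paragraph{Step 1: The last guess is close to $\theta_*$.}
Since $W(\vt)\le N$, all actions were tests, so $\|\theta_*-\theta_{k+1}\|_\cA\le\eta$. Lemma~\ref{lem:tests}(a) then gives $|(z-b)^\top(\theta_*-\theta_{k+1})|\le3\eta\rho(z)$. With the stopping rule,
\begin{equation}\label{eq:close}
\|u\|_\cA\le2\eta,\qquad|(z-b)^\top u|\le s\rho(z)\quad\text{for all }z\in\cA .
\end{equation}

\paragraph{Step 2: Certificates move from $\theta_*$ to $\vt$.}
Let $(b',n')$ be an $\eps'$-certificate at $\theta_*$ on $\Lambda'$ of mass at most $N/2$. Put
\[
U=\{\xi\in\Lambda:D_{2n'}(\vt,\xi)\le1\},\qquad\eps''=\max_{\xi\in U}\Delta(b',\xi).
\]
Then $\omega_N(\vt;\Lambda)\le\eps''$ and $\Delta(b',\vt)\le\eps''$.

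For $\xi\in U$, let $\xi'=\theta_*+(1+s)(\xi-\vt)$. We have $\|\xi'-\xi\|_\cA\le\|u\|_\cA+s\|\xi-\vt\|_\cA\le2\eta+3Ss\le1/4$, so $\xi'\in\Lambda'$. By the same estimate, \eqref{eq:psi} and \eqref{eq:sc},
\[
D_{n'}(\theta_*,\xi')\le(1+s)^2e^{1/4}D_{n'}(\vt,\xi)\le1 .
\]
Hence $\Delta(b',\xi')\le\eps'$. Since $(1+s)\xi=\xi'-u+s\vt$, \eqref{eq:close} gives, for every $z$,
\[
(1+s)(z-b')^\top\xi\le\eps'+s\big(\rho(z)+\rho(b')\big)+s\big(\Delta(b',\vt)-\Delta(z,\vt)\big)\le\eps'+2s\eps+2s\eps''.
\]
Thus $(1-s)\eps''\le\eps'+2s\eps$. As $\eps\le\eps''+1/T$, we get $(1-3s)\eps\le\eps'+1/T$. With $s\le1/16$, this gives $\hat\eps=2\eps\le3\eps'+3/T$. Taking the infimum over $\eps'$ finishes the proof. \qed

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}
Fix $\theta\in\Lambda$ and $\eps$ with $\PP_\theta(\hat\eps\le\eps)\ge1/2$. It suffices to find an $\eps$-certificate at $\theta$ on $\Lambda$ of mass at most $N'$.

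\paragraph{Step 1: Choose an action and an allocation.}
Let $p_t$ be the probability under $\theta$ of the observed outcome $X_t$ given $A_t$. Define
\[
V_a=\sum_{t=1}^T\II\{A_t=a\}/p_t .
\]
Then $V_a$ is at least the number $T_a$ of pulls of $a$, and $\EE_\theta\sum_aV_a=2T$. The events $E_b=\{\hat a=b,\ \hat\eps\le\eps\}$ are disjoint. Those with probability at least $1/(4K)$ have total probability at least $1/4$. One of them, say $E=E_b$, therefore has $\EE_\theta[\sum_aV_a\mid E]\le8T$. Put $n_a=\EE_\theta[V_a\mid E]$.

\paragraph{Step 2: Change of measure.}
Let $\xi\in\Lambda$ satisfy $\Delta(b,\xi)>\eps$, so that $\PP_\xi(E)\le\delta$. Let $p_t'$ be the analogue of $p_t$ under $\xi$, and $Q=\sum_t\log(p_t/p_t')$. Jensen's inequality gives $\delta\ge\PP_\theta(E)\exp(-\EE_\theta[Q\mid E])$. Hence
\[
\EE_\theta[Q\mid E]\ge\log(1/\delta)-\log(4K).
\]

\paragraph{Step 3: Bound the likelihood ratio.}
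Put $x_a=a^\top\theta$ and $y_a=a^\top(\xi-\theta)$, and write $\psi_a,\tau_a$ for $\psi(x_a,y_a),\tau(x_a,y_a)$. Split $Q=Q_1+Q_2$, where $Q_1$ collects the rounds with $|y_{A_t}|\le1$.

For $|y_a|\le1$, Lemma~\ref{lem:sigmoid}(a,b) gives
\[
\EE_\theta[p_t/p_t'\mid\text{past},\,A_t=a]=1+\tau_a^2/\dot\mu(x_a+y_a)\le1+9\psi_a .
\]
So $\exp(Q_1-9\sum_{|y_a|\le1}T_a\psi_a)$ has expectation at most $1$, and conditional expectation at most $4K$ given $E$. By Jensen's inequality,
\[
\EE_\theta[Q_1\mid E]\le\log(4K)+9\sum_{|y_a|\le1}n_a\psi_a .
\]

For $A_t=a$ with $|y_a|>1$, use $(1-p)\log\frac{1-p}{1-p'}\ge p'-p$ and Lemma~\ref{lem:sigmoid}(d). They give $p_t\log(p_t/p_t')\le\psi_a+\tau_a\le7\psi_a$. Thus $Q_2\le7\sum_{|y_a|>1}V_a\psi_a$.

\paragraph{Step 4: Conclude.}
Steps 2 and 3 give $9D_n(\theta,\xi)\ge\log(1/\delta)-2\log(4K)\ge\frac12\log(1/\delta)$. The allocation $20n/\log(1/\delta)$ has mass at most $N'$ and divergence greater than $1$ at every such $\xi$. Together with $b$, it is an $\eps$-certificate. \qed

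\subsection{Proof of Theorem~\ref{thm:lower}(ii)}
Let a learner with $\hat\eps\equiv\eps$ be $\frac18$-valid on $\Theta^+$. Fix $\theta\in\Theta$ with optimal action $z_*$, and put $n_a=32\,\EE_\theta T_a$. If $\xi\in\Theta^+$ has $D_n(\theta,\xi)\le1$, the chain rule and Pinsker's inequality bound the total variation between the laws of the interaction by $1/8$. Hence $\PP_\theta(\Delta(\hat a,\xi)>\eps)\le1/4$.

Take such a $\xi=\theta+u$, so that $\|u\|\le3S$. Let $\xi^-=\theta-u/(6S)\in\Theta^+$. For $|y|\le3S$, Lemma~\ref{lem:sigmoid}(b) gives $\psi(x,-y/(6S))\le\psi(x,y/(3S))\le\psi(x,y)$. So $D_n(\theta,\xi^-)\le1$ as well. Some action $b$ therefore has gap at most $\eps$ at both $\xi$ and $\xi^-$.

From $(z_*-b)^\top\xi^-\le\eps$ and $(z_*-b)^\top\theta\ge0$, we get $(b-z_*)^\top\xi\le(b-z_*)^\top u\le6S\eps$. Thus $\Delta(z_*,\xi)\le7S\eps$, and $(z_*,n)$ is a $7S\eps$-certificate of mass $32T$. \qed

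\subsection{Proof of Proposition~\ref{prop:hidden}}
Let $d=\lceil3S\rceil+1$ and $m=\lceil e^{S/8}\rceil$. Draw $m$ normalized random sign vectors in $\RR^{d-1}$. By Hoeffding's inequality, some pair has absolute inner product above $1/2$ with probability at most $m^2e^{-3S/8}<1$. Fix a draw with no such pair, and let $V$ consist of these vectors and their negatives.

For $v\in V$, define a \emph{cluster} of actions and a parameter:
\[
\cA_v=\{\tfrac12(1,v)\pm\tfrac2Se_i:i\le d\},\qquad\theta_v=\tfrac S2(1,-v).
\]
Let $\cA=\bigcup_v\cA_v\subset\mB_d(1)$ and $\Theta_0=\{\theta_v:v\in V\}$. Under $\theta_v$, the logits in $\cA_{v'}$ are within $1$ of $\frac S4(1-v^\top v')$. This value is $0$ for $v'=v$, is $S/2$ for $v'=-v$, and lies in $[S/8,3S/8]$ otherwise.

For (a), the uniform design $\lambda$ on $\cA_v$ has $H(\lambda,\theta_v)\succeq\frac16\cdot\frac4{dS^2}I$. So $W(\theta_v)\le6S^3$, and Lemma~\ref{lem:design} applies.

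For (b), every action outside $\cA_{-v}$ has gap at least $S/8-2\ge1$. Draw $v$ uniformly from $V$, and couple the run under $\theta_v$ with a reference run in which all rewards are $1$. The reference run does not depend on $v$. It pulls from $\cA_v$ or recommends from $\cA_{-v}$ with probability at most $(T+1)/(2m)$. If it does neither, the two runs differ with probability at most $Te^{1-S/8}$. Hence $\PP(\hat a\in\cA_{-v})\le(1+e)Te^{-S/8}\le1/4$. \qed

\section{Technical Lemmas}

Since $|\ddot\mu|\le\dot\mu$, for all $x$ and $u$ we have
\begin{equation}\label{eq:sc}
e^{-|u|}\dot\mu(x)\le\dot\mu(x+u)\le e^{|u|}\dot\mu(x).
\end{equation}

\begin{lemma}\label{lem:sigmoid}
Write $\tau=\tau(x,u)$ and $\psi=\psi(x,u)$, and let $y\in\{x,x+u\}$.
\begin{enumerate}
\item[(a)] $(1-e^{-|u|})\dot\mu(y)\le\tau\le(e^{|u|}-1)\dot\mu(y)$, and $\psi\le|u|\tau$.
\item[(b)] If $|u|\le1$, then $\dot\mu(x)u^2/3\le\psi\le\dot\mu(x)u^2$.
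\item[(c)] If $|u|\ge1/8$, then $\dot\mu(y)\le9\tau$ and $|\mu(x+u)-\mu(x+\mathrm{sign}(u)/16)|\ge\tau/3$.
\item[(d)] If $|u|\ge1$, then $\tau\le6\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry, let $u\ge0$. Parts (a) and (b) follow by integrating \eqref{eq:sc} and using \eqref{eq:psi}. The first claim of (c) follows from (a). By \eqref{eq:sc}, the increments of $\mu$ over two adjacent intervals of equal length at most $1/2$ differ by a factor at most $e^{1/2}<2$. With length $1/16$, this gives the second claim of (c). With length $1/2$, it gives $\mu(x+u-\frac12)-\mu(x)\ge\tau/3$ for $u\ge1$. Restricting the first integral in \eqref{eq:psi} to $[u-\frac12,u]$ proves (d).
\end{proof}

\begin{lemma}\label{lem:design}
If $M\ge4W(\theta)$, then $\omega_M(\theta;\RR^d)\le4\sqrt{W(\theta)/M}$. If $M\ge8d\kappa$, then $\omega_M(\theta_*;\RR^d)\le16\sqrt{d\kappa_*/M}$.
\end{lemma}
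\begin{proof}
Suppose $H=H(n,\theta)$ has $\max_a\|a\|_{H^{-1}}\le1/2$. If $\|u\|_H=2$, then $\|u\|_\cA\le1$, so $D_n(\theta,\theta+u)\ge4/3$. By convexity, $D_n(\theta,\theta+u)\le1$ implies $\|u\|_H<2$.

For the first claim, take $n=M\lambda$ with $\lambda$ attaining $W(\theta)$. Then $D_n(\theta,\theta+u)\le1$ implies $\|u\|_\cA\le2\sqrt{W(\theta)/M}$. An optimal action at $\theta$ has at most twice this gap at $\theta+u$.

For the second, put mass $M/2$ on a Kiefer--Wolfowitz design for $\cA$. Put mass $M/2$ on one for $\cA'=\{a:\Delta(a,\theta_*)\le2\}$, taken within the span of $\cA'$. Let $D_n(\theta_*,\theta_*+u)\le1$. The first half gives $\|u\|_H<2$ and $\|u\|_\cA\le1$, so no action outside $\cA'$ overtakes $a_*$. Actions in $\cA'$ have variance at least $e^{-2}/\kappa_*$, so the second half gives $|a^\top u|\le2e\sqrt{2d\kappa_*/M}$ on $\cA'$. Hence $\Delta(a_*,\theta_*+u)\le16\sqrt{d\kappa_*/M}$.
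\end{proof}

\end{document}
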